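# Deterministic Nearly-Linear Work Solvers for Connection Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm for systems of equations in connection Laplacians and, more generally, Hermitian block diagonally dominant matrices. For a matrix with $n$ block rows and $m$ nonzero $r\times r$ blocks, it finds an $\epsilon$-approximate solution in $m(r\log n)^{O(1)}\log(1/\epsilon)$ exact arithmetic operations. The bound does not depend on the weights or the condition number.

When $r$ is constant and the condition number is polynomial in $n$, a parallel version has nearly linear work and depth $O(n^{\delta}\log(1/\epsilon))$, for any fixed $\delta>0$.

These results remove the randomness from the nearly-linear time solver of Kyng, Lee, Peng, Sachdeva and Spielman, at the price of more logarithmic factors and greater depth.

## 1 Introduction

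This paper presents *lazy multigrid*, a solver for connection Laplacians and block diagonally dominant matrices. It improves on earlier solvers in two respects.

1. **It is deterministic and takes nearly linear time.** Kyng, Lee, Peng, Sachdeva and Spielman [KLPSS16] gave the first nearly-linear time solver for these matrices. They build it in $O(m\log n+n\log^{2+o(1)}n)$ work and $n^{o(1)}$ depth, using random sampling. The graph Laplacian solvers of [ST14, KMP11, KOSZ13, PS14, KS16, JS21] are also randomized. The best published deterministic bound we know for graph Laplacians is $m^{1+o(1)}\log(1/\epsilon)$ [CGLNPS20]. For connection Laplacians we know of no earlier deterministic almost-linear bound.

2. **It remains deterministic and nearly linear in parallel.** For constant block size and polynomial condition number, the depth can be made an arbitrarily small power of $n$. We know of no earlier result of this kind even for graph Laplacians.

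Determinism has a cost. Our power of $\log n$ is very large, and our solver is not a fixed linear operator. The randomized solver of [KLPSS16] does less work, and once built it runs in polylogarithmic depth.

The obstacle to derandomizing earlier solvers is spectral sparsification. The published deterministic constructions do not run in nearly linear time on sparse graphs; see [CGLNPS20, LV26]. Our sequential solver never constructs a sparsifier.

Like Koutis, Miller and Peng [KMP11], we use a chain of preconditioners in which one low-stretch tree becomes ever heavier relative to the other edges. However, we keep every edge, so consecutive matrices in the chain always approximate each other. The difficulty is to multiply by these matrices quickly. For each vector, a data structure finds the light edges that matter and certifies that the others can be skipped. When many light edges matter, we increase the weights of a few of them. A counting argument shows that this cannot happen often.

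### 1.1 Connection Laplacians and Block DD Matrices

An *edge* is a triple $e=(u,v,U)$, where $u$ and $v$ are vertices and $U\in\mathbb C^{r\times r}$ is unitary. For a vector $x$ with blocks $x_u\in\mathbb C^r$, set
$$\nabla_e x=x_u-Ux_v,\qquad L_e=\nabla_e^*\nabla_e .$$
A *connection Laplacian* is a nonnegative combination of matrices $L_e$. Loops and parallel edges are allowed.

**Definition 1.1.** A Hermitian block matrix $M$ is *block diagonally dominant* (bDD) if $M_{uu}\succeq\big(\sum_{v\ne u}\|M_{uv}\|\big)I$ for every $u$.

We call $x$ an $\epsilon$-approximate solution of $Mx=b$ if $\|x-M^+b\|_M\le\epsilon\|M^+b\|_M$. As in [KLPSS16], arithmetic is exact. Comparisons and square roots have unit cost, and the singular value decomposition of a block costs $r^{O(1)}$.

**Theorem 1.2 (Lazy Multigrid).** There is a deterministic algorithm that, given a bDD matrix $M$ with $n\ge2$ block rows and $m\ge n$ nonzero $r\times r$ blocks, a vector $b$, and $0<\epsilon\le1/2$, finds an $\epsilon$-approximate solution of $Mx=b$ in time $m(r\log n)^{O(1)}\log(1/\epsilon)$.

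The matrix may be singular, and no bound on its eigenvalues is needed.

**Theorem 1.3 (Parallel Lazy Multigrid).** Fix $r$, $a$ and $\delta>0$. If $M$ is also positive definite with condition number at most $n^a$, then such a solution can be found deterministically in $O(m\log^{C}n\log(1/\epsilon))$ work and $O(n^\delta\log(1/\epsilon))$ depth. Here $C$ is an absolute constant.

Sections 2 and 3 describe the algorithms and state the lemmas behind them. The longer proofs are in the appendices.

## 2 Background

We write $A[x]=x^*Ax$, and $\mathrm{Sc}(A,W)$ for the Schur complement of $A$ *onto* the index set $W$. Its value on $x$ is the minimum of $A[\cdot]$ over extensions of $x$, so it is monotone in $A$. Eliminating the indices outside $W$ reduces a system in $A$ to one in $\mathrm{Sc}(A,W)$. Back substitution turns an $\epsilon$-approximate solution of the latter into one of the former.

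The *transport* $g$ of a walk from $u$ to $v$ is the product of its unitaries, inverted on edges crossed backwards. It satisfies
$$\|x_u-gx_v\|\le\sum_{f\text{ on the walk}}\|\nabla_fx\|.\tag{1}$$
*Closing* $e=(u,v,U)$ along this walk produces the loop $e^\circ=(v,v,g^*U)$. The matrix of a loop is block diagonal, and
$$\big|\,\|\nabla_ex\|-\|\nabla_{e^\circ}x\|\,\big|\le\|x_u-gx_v\|.\tag{2}$$
As [KLPSS16] point out, a path does not dominate an edge of a connection Laplacian. By (2), a path together with a loop does.

**Fact 2.1** ([KLPSS16, Lemmas B.3 and B.5]). Schur complements of bDD matrices are bDD. A bDD matrix with $m$ nonzero blocks can be written as $X+\sum_ec_eL_e$, with $O(m)$ edges, $c_e>0$, and $X\succeq0$ block diagonal. This takes $mr^{O(1)}$ work and, for fixed $r$, logarithmic depth.

Give edge $e$ the length $1/c_e$. Its *stretch* in a spanning tree is $c_e$ times the length of the tree path between its ends.

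**Fact 2.2.** A spanning tree of average stretch $O(\log^3m)$ can be found deterministically in time $O(m\log n+n\log^2n)$ [EEST08]. For polynomially bounded integer lengths, a spanning tree of polylogarithmic average stretch can be found deterministically in nearly linear work and polylogarithmic depth [REGH22].

Both statements apply to multigraphs, since parallel edges can be subdivided.

We may assume that the graph of $M$ is connected. Changing basis at each vertex by its transport to the root of a spanning tree makes every tree unitary the identity. The kernel of $M$ then consists of the constant vectors whose value is fixed by every edge unitary and annihilated by every block of $X$.

Let $\Pi$ project $\mathbb C^r$ onto these values. Project $b$ onto the range of $M$, and add $\Pi$ to one diagonal block. The new matrix $M'\succeq M$ is positive definite. Its solution also solves $Mx=b$ and has the same norm in both matrices. So we may assume that $M$ is positive definite.

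## 3 Overview of the algorithms

### 3.1 Splitting off a Tree

**Lemma 3.1.** In nearly linear time, and after a unitary change of basis at each vertex, we can find
$$M_0=T+X+\sum_{e\in E}c_eL_e,\qquad M/2\preceq M_0\preceq2M.$$
Here $T$ is a weighted spanning tree with identity unitaries, and $|E|\le m\log^{O(1)}n$. Every $e\in E$ has stretch at most 1, and distinct weights in $E$ differ by a factor of at least 2.

*Proof.* Apply Facts 2.1 and 2.2, and add a second copy of the tree. Split each edge of stretch $s$ into $\lceil s\rceil$ equal copies. Sort the weights, group them greedily into ranges of ratio 2, and round each down to the least weight in its group. ∎

A value of $c_e$ is called a *class*. Let $N=\max(|E|,n,4)$ and $\ell=r\lceil\log_2N\rceil$. The notation $\tilde O$ hides factors $\ell^{O(1)}$.

Our main parameter is $\kappa$, a sufficiently large constant power of $\ell$. No exponent hidden in $\tilde O$ or in $N^{O(1)}$ depends on this power. So we may assume that $\kappa$ exceeds every $\tilde O(1)$ quantity below. We also assume $N\ge\kappa$, as otherwise Gaussian elimination is fast enough. Set
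$$\zeta=\kappa^{-30},\qquad\eta=\kappa^{-4},\qquad\epsilon_0=1/(256\kappa),\qquad q=\kappa^{3/5}.$$

### 3.2 Rounding Edges to Ports

Fix a centroid decomposition of $T$. Each vertex $z$ is the centroid of a subtree $C_z$, and is an *ancestor* of all vertices of $C_z$, including itself. A vertex has at most $h=\lfloor\log_2n\rfloor+1$ ancestors. Every connected subset of $T$ contains a *top* vertex, which is an ancestor of the whole subset.

For multipliers $w:E\to(0,1]$, let $M_w=T+X+\sum_ew(e)c_eL_e$. The pair $(z,c)$ is a *port* if the endpoints of class-$c$ edges that lie in $C_z$ have total multiplier greater than $\zeta$. The ports of one class are closed under taking ancestors.

An edge $e=(u,v,U)$ is *live* if the top of its tree path is a port of its class. Its *rounding* is $e'=(u',v',U)$, where $u'$ and $v'$ are the first and last such ports on the path. If $e$ is not live, then $u'=v'$ is the top of the path, and $e'$ is a loop. The tree paths from $u$ to $u'$ and from $v$ to $v'$ are the *segments* of $e$. Let $\widehat M_w$ be $M_w$ with every edge of $E$ rounded.

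**Lemma 3.2.** There are at most $2h\kappa^{30}\sum_ew(e)$ ports, and $M_w/2\preceq\widehat M_w\preceq2M_w$.

### 3.3 Lazy Chains

Each edge has a *rank* $\rho(e)$, initially 0, that only increases. Each level $j=0,\dots,d$ stores a delayed copy $\rho_j(e)$, initially $\min(j,\rho(e))$, and uses the multipliers
$$w_j(e)=\kappa^{\rho_j(e)-j}.$$
Write $M_j$ and $\widehat M_j$ for the resulting matrices. Let $V_j$ consist of the top vertex of $T$ and all vertices of level-$j$ ports. Split $\widehat M_j=T_j+G_j$, where $G_j$ contains the live edges. Then $T_j$ is a tree plus a block diagonal matrix. The system at level $j$ is
$$A_j=\mathrm{Sc}(\widehat M_j,V_j)=\mathrm{Sc}(T_j,V_j)+G_j.$$

A call at level $j$ starts by *refreshing* level $j+1$:
$$\rho_{j+1}(e)\leftarrow\min(\rho_j(e)+1,\rho(e)).\tag{3}$$
By induction, each $\rho_j(e)$ is nondecreasing in time and at most $\min(j,\rho(e))$. Throughout the call, $w_j$ and $w_{j+1}$ stay fixed, and $w_j/\kappa\le w_{j+1}\le w_j$. Hence $V_{j+1}\subseteq V_j$. By Lemma 3.2, $A=A_j$ and $B=\mathrm{Sc}(\widehat M_{j+1},V_j)$ satisfy the hypothesis of the next lemma.

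**Lemma 3.3.** Let $A$ and $B$ be positive definite with $B/4\preceq A\preceq4\kappa B$. Suppose that $\mathrm{Pre}$ returns $\epsilon_0$-approximate solutions in $B$, and that $\mathrm{Mul}(x,R)$ returns $y$ with $\|y-Ax\|_{A^{-1}}\le\eta R$. Then at most $q$ calls to each, and $O(q)$ vector operations, give an $\epsilon_0$-approximate solution in $A$. Every call to $\mathrm{Mul}$ has $\|x\|_A\le R$.

### 3.4 Screening Light Edges

A *screen* is a data structure that stores unweighted edges on at most $p$ vertices.

**Lemma 3.4.** Let $\Lambda=N^{O(1)}$. There are $P=\tilde O(1)$ and a deterministic screen supporting up to $\Lambda$ operations on up to $\Lambda$ edges. An operation either inserts a batch of edges or queries a vector $y$. A query returns an edge set $S$ and a possibly empty *alarm* $F\subseteq S$ such that
$$\sum_{e\notin S}\|\nabla_ey\|^2\le1,\qquad\|\nabla_ey\|^2\ge\frac1{P|F|}\quad\text{for all }e\in F.$$
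Suppose that every query has $\|\nabla_ey\|\le\Lambda$ on every stored edge. Then the total work is $\tilde O(1)$ per inserted edge plus $\tilde O(1+p+|F|)$ per query.

An *item* of level $j$ is a live edge together with its rounding and its rank $\rho_j(e)$. When either changes, we create a new item and the old one becomes *stale*. For $i\le j-90$, the screen $\mathcal S_{ij}$ stores all rank-$i$ items of level $j$, stale or not. Its vertices are the ports.

> **Multiply$(j,x,R)$**
> 1. Compute $\mathrm{Sc}(T_j,V_j)x$.
> 2. Add $\kappa^{i-j}c_eL_{e'}x$ for each current item of rank $i>j-90$.
> 3. For each $i\le j-90$, query $\mathcal S_{ij}$ with the vector whose value at port $(u,c)$ is $\sqrt{(d+1)\kappa^{i-j}c}\;x_u/(\eta R)$. Add the contributions of the current items it returns.

The omitted items form a matrix $O$ with $0\preceq O\preceq A_j$ and $O[x]\le\eta^2R^2$. Since $OA_j^{-1}O\preceq O$, we have $\|Ox\|_{A_j^{-1}}\le\eta R$, as Lemma 3.3 requires.

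### 3.5 Promoting Matchings

We pay for an alarm by raising the ranks of a matching inside it. The next lemma bounds the total size of these matchings.

**Lemma 3.5.** Let $\Lambda=N^{O(1)}$. There is an integer $k=\tilde O(1)$ with the following property. Let $J_1,J_2,\dots$ be finitely many matchings in a loopless connection graph on $p\le\Lambda$ vertices. Suppose that vectors $z^{(t)}$ satisfy $\|\nabla_ez^{(t)}\|\le\Lambda$ on all edges, $\|\nabla_ez^{(t)}\|\ge1$ on $J_t$, and
$$\sum_{e\in J_1\cup\dots\cup J_{t-1}}\|\nabla_ez^{(t)}\|^2\le\frac{|J_t|}{64k^2}.$$
Then $\sum_t|J_t|\le4kp$.

The principle that few matchings can be added across sparse cuts comes from the cut-matching game of [KKOV07]. Our proof adapts the path counting of [BHHT25] for the parallel greedy spanners of [HHT23].

To define the matchings, we split each port of a screen into *groups*. The first endpoints of the items at the port fill groups of size $\kappa^{21}$ in order of insertion. The second endpoints fill separate groups. Each item is now an edge between two different groups. An alarm $F$ has maximum degree at most $\kappa^{21}$ in this graph, so any maximal matching $J\subseteq F$ has
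$$|F|\le2\kappa^{21}|J|.\tag{4}$$

### 3.6 The main algorithm

Let $d$ be the least integer with $\kappa^{2d/3}\ge N$.

> **Solve$(j,b)$**
> 1. If $j=d$, solve $A_dx=b$ by Gaussian elimination and return.
> 2. Refresh level $j+1$.
> 3. Apply Lemma 3.3. Use Multiply for $\mathrm{Mul}$. For $\mathrm{Pre}$, eliminate $V_j\setminus V_{j+1}$ and call Solve$(j+1,\cdot)$.
> 4. For each screen $\mathcal S_{ij'}$ with $j'-i-30=j$, take the largest alarm it raised during this call. Find a maximal matching in it, and raise $\rho(e)$ to at least $i+30$ for each matched edge.
> 5. Return the solution from step 3.

By induction on $d-j$, Solve returns an $\epsilon_0$-approximate solution whatever promotions occur. Promotions affect only the running time.

**Lemma 3.6.** Suppose that at most $N\kappa^{-2d/3}$ edges start with rank $d$, and the others with rank 0. In one run of Solve$(0,\cdot)$:

- at most $\kappa^{O(1)}N\kappa^{-2i/3}$ edges reach rank $i$ or more;
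- level $j$ has at most $\kappa^{O(1)}N\kappa^{-2j/3}$ ports;
- the matchings taken from $\mathcal S_{ij}$ have total size at most $\kappa^{O(1)}N\kappa^{-2i/3}$.

The levels thus shrink by $\kappa^{2/3}$, while the number of calls grows by only $\kappa^{3/5}$. Appendix E deduces Theorem 1.2.

### 3.7 Reducing the Depth

For Theorem 1.3 we stop the chain when $\kappa^d$ is a small power of $N$. At that level we can afford tools that lose a much smaller power of $N$. They all come from one routing lemma.

**Lemma 3.7.** Fix an integer $t$. Take a multigraph with $k\le N^{O(1)}$ edges on at most $n'\le K^t$ vertices, and let $D\ge\max(1,k/n')$. Take also a family of edge sets, called *resources*. Each has size at most $D$, and each edge lies in at most $b$ of them, where $1\le b\le N^{O(1)}$.

We can deterministically assign every edge a *detour*, a walk of fewer than $2^t$ edges between its ends, so that

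- at most $\alpha Kn'$ distinct edges occur in detours;
- the detours cross each resource, and each single edge, at most $\alpha D$ times in total.

Here $\alpha=O_t(\log^{O(1)}N)$ with an absolute exponent. The work is $k(\alpha b)^{O(1)}$ and the depth is $(\alpha b)^{O(1)}$.

**Lemma 3.8.** Fix $r$, $a$ and $\delta'>0$, and let $N$ be large. Let $G$ be bDD with $n'$ block rows and $s\le N^a$ nonzero blocks, and let $N^{-a}I\preceq G\preceq N^aI$. In $sN^{\delta'}$ work and $N^{\delta'}$ depth we can deterministically

1. find a bDD matrix $S$ with at most $n'N^{\delta'}$ nonzero blocks and $G\preceq S\preceq N^{\delta'}G$;
2. build and apply a Hermitian operator $Z$ with $N^{-\delta'}G^{-1}\preceq Z\preceq G^{-1}$.

At the last level, detours turn the many edges of low rank into loops. Lemma 3.8 then gives a preconditioner for what remains.

## 4 Summary

In exact arithmetic, bDD systems can be solved in nearly linear time without randomness. For constant block size and polynomial condition number, they can also be solved this way in depth $n^\delta$ per digit of accuracy.

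The recursion follows [ST14, KMP11], and the use of tree separators recalls [KOSZ13]. What changes is that edges are never sampled away. The screens skip light edges one vector at a time, and promotion uses the vectors on which this is expensive to improve the chain. Two volume arguments handle the unitaries: a determinant bounds the work of the screens, and a packing bound limits the promotions.

We do not know whether polylogarithmic depth, or a fixed approximate inverse, can be obtained deterministically with nearly linear work.

## References

- [BHHT25] G. Bodwin, B. Haeupler, D. E. Hershkowitz, Z. Tan. Simple length-constrained expander decompositions. arXiv:2510.10227.
- [BS80] J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- [CGLNPS20] J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng, T. Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. FOCS 2020.
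- [DR83] I. Duff, J. Reid. The multifrontal solution of indefinite sparse symmetric linear equations. *ACM Trans. Math. Software*, 1983.
- [EEST08] M. Elkin, Y. Emek, D. Spielman, S.-H. Teng. Lower-stretch spanning trees. *SIAM J. Comput.*, 2008.
- [GKS17] M. Ghaffari, F. Kuhn, H.-H. Su. Distributed MST and routing in almost mixing time. PODC 2017.
- [GPS88] A. Goldberg, S. Plotkin, G. Shannon. Parallel symmetry-breaking in sparse graphs. *SIAM J. Discrete Math.*, 1988.
- [HHT23] B. Haeupler, D. E. Hershkowitz, Z. Tan. Parallel greedy spanners. arXiv:2304.08892.
- [JS21] A. Jambulapati, A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. SODA 2021.
- [KKOV07] R. Khandekar, S. Khot, L. Orecchia, N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.
- [KLPSS16] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC 2016. Lemma numbers refer to arXiv:1512.01892.
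- [KMP11] I. Koutis, G. Miller, R. Peng. A nearly-$m\log n$ time solver for SDD linear systems. FOCS 2011.
- [KOSZ13] J. Kelner, L. Orecchia, A. Sidford, Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. STOC 2013.
- [Kou14] I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. SPAA 2014.
- [KS16] R. Kyng, S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. FOCS 2016.
- [LV26] J. Li, T. Vaughn. Deterministic spectral sparsification in almost-linear time for dense graphs. arXiv:2608.13910.
- [MRSV17] J. Murtagh, O. Reingold, A. Sidford, S. Vadhan. Derandomization beyond connectivity: undirected Laplacian systems in nearly logarithmic space. FOCS 2017.
- [Pol64] B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- [PS14] R. Peng, D. Spielman. An efficient parallel solver for SDD linear systems. STOC 2014.
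- [Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms. *J. Comput. Syst. Sci.*, 1988.
- [REGH22] V. Rozhoň, M. Elkin, C. Grunau, B. Haeupler. Deterministic low-diameter decompositions for weighted graphs and distributed and parallel applications. FOCS 2022.
- [ST14] D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

## A Rounding and Elimination

**Lemma A.1.** Consider a family of segments $[u,u']$ of edges $e$, each with a multiplier $\omega\ge0$. Suppose that, for each class and each tree edge, the segments of that class through that tree edge have total multiplier at most $\chi$. Then
$$\sum\omega c_e\|x_u-x_{u'}\|^2\le6h\chi\,T[x].$$

*Proof.* For a tree edge $f$, let $T_f=c_f\|\nabla_fx\|^2$. Since $e$ has stretch at most 1, every $f$ on its segments has $c_f\ge c_e$. Split a segment according to whether $c_f\le nc_e$, and apply Cauchy–Schwarz to each part:
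$$c_e\|x_u-x_{u'}\|^2\le2\sum_{f:\,c_f\le nc_e}T_f+2\sum_{f:\,c_f>nc_e}\frac{nc_e}{c_f}T_f.$$
Fix $f$. At most $h$ classes lie in $[c_f/n,c_f]$, and the numbers $nc/c_f$ for the smaller classes sum to at most 2. The total coefficient of $T_f$ is therefore at most $2(h+2)\chi\le6h\chi$. ∎

*Proof of Lemma 3.2.* Each endpoint lies in at most $h$ sets $C_z$, which gives the count of ports.

Fix a class and delete its ports from $T$. Each remaining component lies in $C_z$ for its top vertex $z$, which is not a port. So the endpoints in it have total multiplier at most $\zeta$. All segments through a given tree edge start in one such component. Lemma A.1 gives
$$\sum_ew(e)c_e\big(\|\nabla_ex\|-\|\nabla_{e'}x\|\big)^2\le12h\zeta\,T[x]\le M_w[x]/32.\tag{5}$$
Whenever the left side is at most $M_w[x]/16$, the triangle inequality puts $\widehat M_w[x]/M_w[x]$ in $[9/16,25/16]$. ∎

**Lemma A.2.** Fix $i\le j$ and let $\omega=\kappa^{i-j}$. Each edge has at most $2h$ items of rank $i$ at level $j$. Summing over all such items, including stale ones,
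$$\sum\omega c_e\big(\|\nabla_ex\|-\|\nabla_{e'}x\|\big)^2\le24h^3\zeta\,T[x].$$

*Proof.* The top of a segment $[u,u']$ of a live edge is an ancestor of the port $u'$. It is therefore a port, and so equals $u'$. Thus $u'$ is an ancestor of $u$. Ports are never removed, so $u'$ only moves toward $u$. This proves the first claim.

Fix a class and a tree edge $f$. When an item with a segment $[u,u']$ through $f$ is created, let $z$ be the top of that segment with $u'$ removed. Then $z$ is not yet a port, $u\in C_z$, and $z$ is an ancestor of an endpoint of $f$. There are at most $h$ choices for $z$.

For each choice, consider the last time such an item was created. At that time all the edges concerned had $w_j(e)\ge\omega$, so at most $\zeta/\omega$ endpoints are concerned. Each occurs in at most $2h$ items. Apply Lemma A.1 with $\chi=2h^2\zeta$. ∎

**Lemma A.3.** The ranks, ports and items of a level, and a factorization of $T_j$, can be maintained in total work $\tilde O(N)$, plus $O(1)$ per refresh. For nonempty ancestor-closed sets $W'\subseteq W$, we can write down $\mathrm{Sc}(T_j,W)$, or eliminate $W\setminus W'$ from it, in work $\tilde O(|W|)$.

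*Proof.* A refresh visits only the edges for which an argument of (3) has changed. Each rank changes at most $d$ times, and each change affects at most $2h$ of the sums that define ports. When $(z,c)$ becomes a port, we round again the class-$c$ edges with an endpoint in $C_z$. This happens at most $2h$ times per edge, and it requires inspecting only the ancestors of the endpoints.

We factor $T_j$ by eliminating descendants before ancestors, using the multifrontal method [DR83]. The top vertex is never eliminated. All other pivots are positive definite, because proper principal submatrices of $T$ are.

Every neighbor of $C_z$ is an ancestor of $z$. So column $z$ of the factor has at most $h$ blocks, and eliminating $C_z$ produces an update with at most $h^2$ blocks. Each vertex stores the sum of its children's updates. A change to one diagonal block is passed up through its ancestors in $O(h^3)$ block operations. Restricting the factorization to $W$ gives a factorization of $\mathrm{Sc}(T_j,W)$. ∎

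## B Iteration with Inexact Products

*Proof of Lemma 3.3.* Assume $b\ne0$, and let $\bar x=A^{-1}b$. Unmarked norms are $A$-norms. Set $R=\kappa\sqrt{\mathrm{Re}\,b^*\mathrm{Pre}(b)}$, so that
$$(\kappa/3)\|\bar x\|\le R\le3\kappa^{3/2}\|\bar x\|.$$
Let $\sigma=1/(4\sqrt\kappa)$, $\beta=1-\sigma$ and $\mu=1-\sigma/2$. Then $\beta\le\mu^2$ and $\epsilon_0=\sigma^2/16$. Starting from $x_{-1}=x_0=0$, run the heavy-ball iteration [Pol64]
$$x_{t+1}=x_t+\beta^2(x_t-x_{t-1})+\tfrac1{4\kappa}\mathrm{Pre}\big(b-\mathrm{Mul}(x_t,R)\big).$$

The matrix $H=B^{-1}A/(4\kappa)$ is self-adjoint for the $A$-inner product, with spectrum in $[\sigma^2,1]$. Since $A\preceq4\kappa B$, the errors $e_t=x_t-\bar x$ obey
$$e_{t+1}=(1+\beta^2-H)e_t-\beta^2e_{t-1}+\xi_t,\qquad\|\xi_t\|\le\epsilon_0\|e_t\|+2\eta R.$$
For $\lambda\in[\sigma^2,1]$, both roots of $z^2-(1+\beta^2-\lambda)z+\beta^2$ have modulus $\beta$. The response to a unit impulse after $k$ steps is thus at most $(k+1)\beta^k$. Hence
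$$\|e_t\|\le(2t+1)\beta^t\|\bar x\|+\sum_{k<t}(k+1)\beta^k\|\xi_{t-1-k}\|.$$

We prove by induction that
$$\|e_t\|\le(8/\sigma)\mu^t\|\bar x\|+4\eta R/\sigma^2.\tag{6}$$
The first term of the preceding bound is at most $(4/\sigma)\mu^t\|\bar x\|$. As $\sum_k(k+1)\mu^k=4/\sigma^2$, the decaying parts of the earlier errors contribute at most the same amount. As $\sum_k(k+1)\beta^k=\sigma^{-2}$, the constant parts contribute at most $2.25\,\eta R/\sigma^2$. This proves (6).

The last term of (6) is at most $192\kappa^{-3/2}\|\bar x\|\le\epsilon_0\|\bar x\|/2$. So $O(\sqrt\kappa\log\kappa)\le q-1$ steps suffice. Also, $\|x_t\|\le(2+32\sqrt\kappa)\|\bar x\|\le R$ throughout. ∎

## C Construction of Screens

This appendix proves Lemma 3.4. Let $g$ be a large constant multiple of $\ell$, and set
$$b=\lceil\log_2\Lambda\rceil+2,\qquad\gamma=\frac1{26bg},\qquad\sigma=\frac1{2+2\ln(2\Lambda)}.$$
Let $D=\tilde O(1)$ be an integer at least $1/\gamma$ times the average stretch in Fact 2.2, and let $\Gamma=32Dr\sqrt g\,\gamma^{-3/2}$.

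### C.1 Clusters

To *cluster* an edge set, take a rooted low-stretch spanning forest for unit lengths. Delete its edges at the depths in one residue class modulo $D$. For the best residue, at most a $\gamma$ fraction of the edges join different parts. Reject those edges. Each part $Y$ that contains an edge becomes a cluster. It has a spanning tree of depth at most $D$, and the edges $E_Y$ inside it are its *founding* edges.

Within $Y$ we use the bases in which its tree unitaries are the identity. In these bases, set
$$\Delta_e=(I-U_e)^*(I-U_e),\qquad\Delta_Y=\frac1{|E_Y|}\sum_{e\in E_Y}\Delta_e.$$
Reject also the edges with $\mathrm{tr}(\Delta_Y^+\Delta_e)>r/\gamma$. By Markov's inequality, they are at most another $\gamma$ fraction. The remaining edges are the *members* of $Y$, and they satisfy $\Delta_e\preceq(r/\gamma)\Delta_Y$. Members may later be removed, but the bases and $\Delta_Y$ never change.

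Insertions use a binary counter on batches [BS80]. A new batch is merged with the members of all buckets below the first empty one, and the result fills that bucket. We cluster the merged set, then cluster the rejected edges, and continue until none remain. Each vertex lies in $O(\log^2\Lambda)$ clusters. An edge takes part in at most $b$ merges per insertion.

### C.2 Queries

A *site* is a vertex of a cluster with positive degree in the members of that cluster. For each cluster, let $a\in\mathbb C^r$ be the degree-weighted median of $y$ over its sites, taken separately in each of the $2r$ real coordinates. Define
$$\nu(u)=\|y_u-a\|,\qquad\psi=\sqrt{(r/\gamma)\Delta_Y[a]},\qquad s(u)=\nu(u)+\psi/\gamma.$$
For a member $e=(u,v,U)$ we have $\nabla_ey=(y_u-a)-U(y_v-a)+(I-U)a$. Therefore
$$|s(u)-s(v)|-\psi\le\|\nabla_ey\|\le s(u)+s(v).\tag{7}$$

Let $\mathrm{vol}(t)$ be the total degree, over all clusters, of the sites with $s(u)\ge t$. Take the least $t>0$ with $t^2\mathrm{vol}(t)\ge\sigma$. Equality holds there, as $\mathrm{vol}$ is left-continuous. The sites with $s(u)\ge t$ are *hot*, and the others are *cold*. If there is no such $t$, all sites are cold.

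Return the set $S$ of members with a hot endpoint. List the cold endpoints of members in decreasing order of $s$. By the minimality of $t$, the $k$th has $s^2\le\sigma/k$. So (7) gives
$$\sum_{e\notin S}\|\nabla_ey\|^2\le2\sigma(1+\ln(2\Lambda))=1.$$

If $S$ is empty, we are done. Otherwise $\mathrm{vol}(t)\le2|S|$. Set $\theta=t/\Gamma$ and $F=\{e\in S:\|\nabla_ey\|>\theta\}$.

If $|F|\ge\gamma|S|$, report $F$ as the alarm. Since $\theta^2\ge\sigma\gamma/(2\Gamma^2|F|)$, we may take $P=2\Gamma^2/(\sigma\gamma)$.

Otherwise, report an empty alarm and *repair*. Remove all of $S$ from its clusters. For each cluster $Y$, cluster its edges in $S\setminus F$ that have two hot endpoints. The new clusters are *children* of $Y$ and stay in its bucket. The hot vertices cease to be sites of $Y$, so no vertex gains a site. All edges of $S$ that did not become members of a child are *evicted*, and are reinserted as one batch.

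Suppose an edge of $S\setminus F$ has a cold endpoint $v$. Then $\psi\le\gamma s(v)<\gamma t$ and $\theta\le\gamma t$, so (7) gives $s(v)\ge(1-2\gamma)t$. By the minimality of $t$, the number of such edges is at most
$$\mathrm{vol}((1-2\gamma)t)-\mathrm{vol}(t)\le\big((1-2\gamma)^{-2}-1\big)\mathrm{vol}(t)\le10\gamma|S|.$$
Counting also $F$ and the rejected edges, a repair evicts at most $13\gamma|S|$ edges.

### C.3 Bounding the Repairs

**Claim C.1.** There is no sequence of clusters $Y_0,\dots,Y_g$ in which each is a child of the one before.

*Proof.* Suppose there is. Let $z_k$ be the query vector that created $Y_k$, restricted to $Y_0$ and divided by its threshold $\theta$. The founding sets are nested, so $\|\nabla_ez_i\|\le1$ for $e\in E_{Y_k}$ and $1\le i\le k$.

Let $Q=\sum_{e\in E_{Y_0}}L_e+\varepsilon I$, with $\varepsilon>0$ tiny. The bound on queries and the inequality $\theta^2\ge\sigma/(2\Lambda\Gamma^2)$ give $Q[z_k]\le(gN)^{O(1)}$. Set
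$$\Sigma_k=Q^{-1}+\sum_{i=1}^kz_iz_i^*,\qquad\text{so that}\qquad\Sigma_g\preceq(gN)^{O(1)}\Sigma_0.$$
Fix a vertex $u$ of $Y_g$. The determinant of the block $(\Sigma_k)_{uu}$ is nondecreasing, and doubles at most $O(r\log(gN))$ times. The size $|E_{Y_k}|$ halves at most $\log_2\Lambda$ times. By the choice of $g$, there is a step $k$ at which neither happens.

Write $z=z_k$ and $\Sigma=\Sigma_{k-1}$. As the determinant does not double, $z_u^*(\Sigma_{uu})^{-1}z_u<1$. The vector $\pi=\Sigma_{\cdot u}(\Sigma_{uu})^{-1}z_u$ thus has $\pi_u=z_u$ and $\Sigma^{-1}[\pi]<1$. For $e\in E_{Y_{k-1}}$ we have $\|\nabla_e\Sigma\nabla_e^*\|\le k$, and so $\|\nabla_e\pi\|\le\sqrt g$.

Work in the bases of $Y_{k-1}$, and let $\pi_0$ be the value of $\pi$ at its root. Applying (1) along its tree gives, for its vertices $v$ and founding edges $e$,
$$\|\pi_v-\pi_0\|\le D\sqrt g,\qquad\|(I-U_e)\pi_0\|\le3D\sqrt g.$$
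The vector $z-\pi$ vanishes at $u$ and has gradient at most $2\sqrt g$ on the tree of $Y_k$. Hence $\|z_v-\pi_0\|\le5D\sqrt g$ for all $v\in Y_k$.

As the size does not halve, these vertices carried more than half of the degree of $Y_{k-1}$ at the time of the query. Each coordinate of the median therefore lies within their range, so $\|a/\theta-\pi_0\|\le8D\sqrt{rg}$. It follows that
$$\nu(u)\le13D\sqrt{rg}\,\theta,\qquad\psi\le19Dr\sqrt{g/\gamma}\,\theta.$$
Thus $s(u)<\Gamma\theta=t$. But every vertex of $Y_k$ was hot, a contradiction. ∎

Let $n_{\rm ins}$ count edge insertions, including reinsertions. By Claim C.1, an edge takes part in at most $g$ repairs after each merge. So the sets $S$ of all repairs have total size at most $bg\,n_{\rm ins}$. They cause at most $13\gamma bg\,n_{\rm ins}=n_{\rm ins}/2$ evictions. Hence $n_{\rm ins}$ is at most twice the number of external insertions.

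Merges and repairs cost $\tilde O(n_{\rm ins})$ in all. A query spends $\tilde O(1+p)$ finding the hot sites. If it raises an alarm, it reads $|S|\le|F|/\gamma$ edges. This proves Lemma 3.4. ∎

## D Counting Matchings

*Proof of Lemma 3.5.* Let $k$ be a large constant multiple of $r\ell$. The *index* of an edge is that of the first matching containing it.

For each $t$, at most $|J_t|/4$ edges of smaller index have $\|\nabla_ez^{(t)}\|>1/(4k)$. Delete them. This count also shows that at least $3|J_t|/4$ edges had index $t$. So at least $\frac12\sum_t|J_t|$ indexed edges remain. Suppose that at least $2kp$ remain.

Call a walk *increasing* if it has $k$ edges with strictly increasing indices. Every subgraph with at least $kp/2$ edges has one. To see this, put a token on each vertex and swap tokens across the edges in order of index. Some token moves at least $k$ times.

By deleting one edge from each increasing walk, we see that a subgraph with $s$ edges has at least $s-kp/2$ of them. Apply this after keeping each edge independently with probability $1/2$, and take expectations. The number of increasing walks is thus at least $2^k\cdot kp/2$.

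For an upper bound, fix the start $u$ and end $v$. Represent each increasing walk by the adjoint of its transport, and use the seminorm $|H|=\max_t\|Hz_u^{(t)}\|$ on $\mathbb C^{r\times r}$. By (1), any two walks are at distance at most $2k\Lambda$.

Two distinct walks are at distance at least $1/2$. Indeed, removing their common suffix multiplies both matrices on the left by one unitary, which preserves the distance. The shortened walks end at a common vertex $v'$ with different last edges. These edges have different indices, since the edges of one index form a matching. Let $t$ be the larger index. Every other edge of the two walks has gradient at most $1/(4k)$ in $z^{(t)}$. So one walk carries $z_u^{(t)}$ to within $1/4$ of $z_{v'}^{(t)}$, and the other leaves it at distance at least $3/4$.

Volume comparison in real dimension at most $2r^2$ now bounds the number of increasing walks by $p^2(1+8k\Lambda)^{2r^2}$. For our $k$ this is less than $2^k\cdot kp/2$, a contradiction. ∎

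## E Analysis of Lazy Chains

*Proof of Lemma 3.6.* Let $N_i$ count the edges whose final rank is at least $i$, and let $\Psi=\max_{i\le d}N_i\kappa^{2i/3}$. By Lemma 3.2, the final number of ports at level $j$ is
$$p_j\le2h\kappa^{30}\sum_{i\le j}N_i\kappa^{i-j}\le4h\kappa^{30}\Psi\kappa^{-2j/3}.\tag{8}$$

Fix a screen $\mathcal S_{ij}$, and let $\omega=\kappa^{i-j}$. It receives at most $2hN_i$ items. Since $j\ge i+90$, its number of groups is at most
$$4hN_i\kappa^{-21}+2p_j=\tilde O\big(\Psi\kappa^{-2i/3-21}\big).\tag{9}$$

Every call Multiply$(j,x,R)$ has $A_j[x]\le R^2$. Extend $x$ to all vertices by minimizing $\widehat M_j[x]$, so that $M_j[x]\le2R^2$. This defines the query vector $y$ on future ports as well. For any rounding $e'$ of any edge,
$$c_e\|\nabla_{e'}x\|^2\le2c_eL_e[x]+2T[x]\le4\kappa^jR^2.$$
As $\kappa^d=N^{O(1)}$, all gradients of $y$ are at most $N^{O(1)}$. This is the bound required by Lemmas 3.4 and 3.5.

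An *epoch* of the screen is a call at level $j-i-30$. Suppose an edge was promoted from this screen in an earlier epoch. Before any query of the present epoch, levels $j-i-29,\dots,j$ have been refreshed in that order. Applying (3) $i+30$ times shows that $\rho_j(e)\ge i+30$, that is, $w_j(e)\ge\kappa^{30}\omega$. Summing over the previously matched items and using Lemma A.2,
$$\sum\omega c_e\|\nabla_{e'}x\|^2\le4h\kappa^{-30}M_j[x]+48h^3\zeta\,T[x]=\tilde O(\kappa^{-30})R^2.$$
Their squared gradients in $y$ therefore sum to $\tilde O(\kappa^{-22})$.

Let $F_t$ be the alarm chosen in epoch $t$, let $J_t$ be its matching, and let $z^{(t)}$ be its query vector multiplied by $\sqrt{P|F_t|}$. Give each group the value of its port. Every edge of $J_t$ has gradient at least 1. By (4), the squared gradients of the previously matched items sum to $\tilde O(|J_t|/\kappa)\le|J_t|/(64k^2)$. Lemma 3.5 and (9) give
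$$\sum_t|J_t|=\tilde O\big(\Psi\kappa^{-2i/3-21}\big).\tag{10}$$

For $i\ge30$, an edge counted by $N_i$ either started with rank $d$ or was promoted from a screen of rank at least $i-30$. There are $\tilde O(1)$ screens, so
$$N_i\kappa^{2i/3}\le N+\tilde O(\Psi/\kappa)\le N+\Psi/2.$$
For $i<30$, trivially $N_i\kappa^{2i/3}\le N\kappa^{20}$. Hence $\Psi\le N\kappa^{20}$. The other two claims follow from (8) and (10). ∎

*Proof of Theorem 1.2.* We bound the work of one run of Solve$(0,\cdot)$.

By Lemmas A.2, A.3 and 3.4, initialization, refreshing and insertion into screens cost $\tilde O(N)$, apart from constant overhead per call.

Level $j$ performs at most $q^{j+1}$ products and preconditioning steps. Apart from alarms, each costs $\kappa^{O(1)}N\kappa^{-2j/3}$, by Lemma 3.6. Since $q=\kappa^{3/5}$, these costs sum to $\kappa^{O(1)}N$. At level $d$ we maintain $G_d$ as an explicit matrix. Its dimension is $\kappa^{O(1)}$, so the $q^d\le\kappa N$ direct solves obey the same bound.

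An epoch of $\mathcal S_{ij}$ contains at most $q^{i+31}$ queries. By (4), each of its alarms has size at most $2\kappa^{21}$ times that of the epoch's matching. So the alarms of this screen have total size at most
$$q^{i+31}\kappa^{O(1)}N\kappa^{-2i/3}=\kappa^{O(1)}N\kappa^{-i/15}.\tag{11}$$

One run therefore takes time $\kappa^{O(1)}N=m(r\log n)^{O(1)}$. Together with elimination onto $V_0$, it gives an $\epsilon_0$-approximate solver $\mathrm{Pre}$ for $\widehat M_0$, and $M/4\preceq\widehat M_0\preceq4M$.

The step $x\leftarrow x+\frac14\mathrm{Pre}(b-Mx)$ multiplies the $M$-norm error by at most $15/16+\epsilon_0$. Perform $O(\log(1/\epsilon))$ such steps, each with a freshly initialized chain. ∎

## F Detours, Crude Sparsifiers and Crude Inverses

Below, $\alpha$ denotes factors $O_t(\log^{O(1)}N)$, not always the same. We use the fact that a graph of maximum degree $\Delta$ can be colored deterministically with $\Delta+1$ colors, in depth and work per vertex polynomial in $\Delta$ and the logarithm of its size [GPS88].

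### F.1 Detours

We route by fixing one digit of the destination at a time, an idea familiar from hierarchical routing such as [GKS17].

*Proof of Lemma 3.7.* Make each single edge a resource, and name the vertices by $t$ digits in base $K$. For each edge $e=(u,v)$ we grow a walk $W_e$ from $u$. After round $i$ it has $2^i-1$ edges, and its end agrees with $v$ in the first $i$ digits.

In round $i+1$, group the edges by the end of $W_e$ and by digit $i+1$ of $v$. Cut the groups into *teams* whose sizes are powers of two and at most $D$. This takes $O(n'K\log N)$ teams.

Choose a representative $f$ of each team. Extend the walk of every edge in the team by the old $W_f$ reversed, followed by $f$. The new walks end at the second endpoint of $f$, which has the required digits. After $t$ rounds they are detours. Only representatives occur in them, which proves the first bound.

For a resource $\mathcal R$, let $\mu(e)\le2^t$ count the occurrences of edges of $\mathcal R$ in $W_e$ and in $e$ itself. Let $\Phi=\sum_e\mu(e)$, which is initially at most $D$. A round increases $\Phi$ by $\sum_f|\mathrm{team}(f)|\,\mu(f)$, summed over representatives. It suffices to make this at most $3\Phi+\alpha D$ for all resources at once.

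We choose the representatives by a tournament. At stage $s$, the survivors of unfinished teams have weight $2^s$. Pair them within teams, keep one from each pair, and double its weight.

For each resource, cut these survivors with $\mu>0$ into blocks of size $z$, with at most one smaller block. The weighted sum of $\mu$ on a block changes by $2^s$ times a linear form in at most $z$ signs, with coefficients of magnitude at most $2^t$. Conditional expectations applied to Hoeffding's bound [Rag88] make all these forms $O(2^t\sqrt{z\log N})$. For a suitable $z=\alpha$, this is at most $z/\log_2(2k)$.

A full block has $\sum\mu\ge z$. So a stage multiplies the weighted sum of $\mu$ by at most $1+1/\log_2(2k)$, and adds at most $2^sz$. There are at most $\log_2k$ stages and $\sum_s2^s\le D$. The final sum is thus at most $3(\Phi+zD)$, as required.

Each sign shares a block with at most $\alpha b$ others. Color this conflict graph, and fix the signs of one color simultaneously. They affect disjoint terms of the pessimistic estimator. This gives the work and depth bounds. ∎

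### F.2 Sparsifiers

The next proof peels off disjoint sparse subgraphs, as in the spanner bundles of [Kou14].

*Proof of Lemma 3.8(1).* Let $K=\lceil N^{a/t}\rceil$ and $\Delta=N^{\delta'/c}$, where $c$ is a large absolute constant and $t$ is chosen below.

First consider a unit-weight connection Laplacian $L$ with $k\le n'\Delta$ edges. Apply Lemma 3.7 with $D=\lceil k/n'\rceil$, and let $s_0=\alpha Kn'$ be its bound on the number of edges used. If $k<2s_0$, keep $L$.

Otherwise apply the lemma $B=\lfloor k/(2s_0)\rfloor$ times, each time removing the set $H_i$ of edges used. The remaining graph $L'$ has at least half of the edges. Each of them has a detour in every $H_i$, and $D/B\le\alpha K$.

For each $f\in H_i$, make a resource from the edges of $L'$ whose $i$th detour uses $f$. Apply Lemma 3.7 to $L'$ with these resources and with $\alpha D$ in place of $D$. Let $\phi(e)$ be the number of times the new detours cross $e$. Let $e^i$ be the edge parallel to $e$ whose unitary is the transport of its $i$th detour. By (1) and the resource bounds,
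$$P_i:=\sum_e\phi(e)L_{e^i}\preceq\alpha D\sum_{f\in H_i}L_f.$$

Close each edge of $L'$ along its new detour, using the unitaries of the edges $e^i$ on that detour. Let $Y_i$ be the sum of these loops. By (1) and (2),
$$L'\preceq2Y_i+2^{t+1}P_i,\qquad Y_i\preceq2L'+2^{t+1}P_i.$$
Let $S$ be the average over $i$ of $2Y_i+2^{t+1}P_i$. Since the $H_i$ are disjoint, $L'\preceq S\preceq\alpha KL$. The matrix $S$ is bDD, and its off-diagonal blocks lie on the support of $\phi$.

Repeat on the removed edges, whose number halves each time. This gives a bDD matrix between $L$ and $\alpha KL$ with $\alpha Kn'$ blocks. The depth, and the work per edge, are $(\alpha\Delta)^{O(1)}$.

For general $G$, apply Fact 2.1. Discard the edges of weight below a sufficiently small inverse polynomial in $N$, and round the other weights to powers of two. This changes $G$ by a constant factor and leaves $O(\log N)$ weights. Cut the edges of each weight into sets of at most $n'\Delta$, and treat each set as above.

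One pass loses a factor $\alpha K$ and leaves $\alpha K(s/\Delta+n')$ blocks. If $\alpha K\le\sqrt\Delta$, then $O(a/\delta')$ passes leave $\alpha Kn'$ blocks. For a large enough constant $t$, the total loss $(\alpha K)^{O(a/\delta')}$ is at most $N^{\delta'}$. ∎

### F.3 Inverses

We use the identity of [PS14], with derandomized squaring as in [MRSV17]. For a block vector $v$, the *product demand Laplacian* has off-diagonal blocks $-v_iv_k^*$ and diagonal blocks $\|v_i\|\sum_{k\ne i}\|v_k\|\,I$.

If $v$ has $s'$ nonzero blocks, then [KLPSS16, Lemma G.6] approximates this matrix within $e^{\pm\varepsilon}$ by a bDD matrix with $O(s'\varepsilon^{-4})$ blocks, in proportional work and logarithmic depth. The construction uses explicit expanders and is deterministic.

*Proof of Lemma 3.8(2).* Scale so that $N^{-2a}I\preceq G\preceq I$, and let $A=I-G$. Since $G$ is bDD, the norms of the blocks in any row of $A$ sum to at most 1.

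Subtract from $I-A^2$ the product demand Laplacians of all block columns of $A$. The result is block diagonal, and its $i$th block is at least
$$\Big(1-\sum_j\|A_{ij}\|\sum_k\|A_{kj}\|\Big)I\succeq0.$$
Approximating those Laplacians and scaling gives a bDD matrix $G'$, with $O(\varepsilon^{-4})$ times as many blocks as $G$, such that
$$e^{-2\varepsilon}(I-A^2)\preceq G'\preceq I-A^2.$$
The identity
$$G^{-1}=\tfrac12\big[I+(I+A)(I-A^2)^{-1}(I+A)\big]$$
turns an approximate inverse of $G'$ into one of $G$, losing a factor $e^{2\varepsilon}$. A lower bound $\lambda\le1/2$ on the spectrum improves to $1.5e^{-2\varepsilon}\lambda$.

Take a small constant $\varepsilon$. Then take $s_1=\Theta(\log N)$ so that $s_1$ squarings multiply the number of blocks by at most $N^\varepsilon$. After every $s_1$ squarings, apply part (1) with overheads at most $\min(N^\varepsilon,e^{\varepsilon s_1})$, and scale the result down by its loss.

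The lower bound on the spectrum improves by an amortized factor $1.5e^{-3\varepsilon}$ per squaring. After $O(a\log N)$ squarings it reaches $1/2$, and we use $I$ as the approximate inverse. The total loss and overhead are $N^{O((a+1)\varepsilon)}$. Choose $\varepsilon$ small enough, and rescale the operator. ∎

## G The Parallel Algorithm

We now prove Theorem 1.3. We may assume that $\delta\le1$ and that $n$ is large.

Scale $M$ so that $\lambda I\preceq M\preceq I$ for a known $\lambda=n^{-O(a+1)}$. Discard the edges of weight below a small constant times $\lambda/m$. Add a spanning path of weight $\lambda/8$ per edge. This changes $M$ by a constant factor, which the outer iteration absorbs. The graph is now connected with polynomially bounded weight ratio, so Lemma 3.1 can use the parallel part of Fact 2.2.

Let $d$ be the least integer with $\kappa^d\ge N^{\delta/3}$. Let $\delta'$ be a sufficiently small constant multiple of $\delta$. We change only the initial ranks and the treatment of level $d$.

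### G.1 Removing the Low Ranks

Let $D=\kappa^{0.7d}$, and round $E$ once with all multipliers equal to $\zeta/D$. There are at most $n'=2hN/D$ ports. For each class and each component of $T$ minus its ports, at most $D$ endpoints of that class lie in the component. Make a resource from their live edges.

Apply Lemma 3.7 to the live rounded edges, viewed as a graph on the ports. Let $H\subseteq E$ be the set of edges used in detours. For a large enough constant $t$ we have $|H|\le N\kappa^{-2d/3}$. Give $H$ initial rank $d$, so that its multipliers are 1 at every level.

Expand each rounded edge of a detour into the original edge and its two segments. Attach the segments of the edge being routed. For an edge that is not live, use its tree path. Every $e=(u,v,U)$ now has a walk from $u$ to $v$ in $T\cup H$, with some transport $g_e$. This walk consists of $O(2^t)$ edges and segments of the class of $e$.

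Each edge of $H$ is used at most $\alpha D$ times. By the resource bounds, each tree edge is used at most $\alpha D$ times per class. Cauchy–Schwarz and Lemma A.1 give
$$\sum_ec_e\|x_u-g_ex_v\|^2\le\alpha D\Big(T[x]+\sum_{f\in H}c_fL_f[x]\Big)\le\alpha D\,M_d[x].$$

At level $d$, we represent each edge with $\rho_d(e)<d/4$ by closing it along this walk. Its loop goes into $T_d$, and it creates no item. Its multiplier is at most $\kappa^{-3d/4}$. So by (2), these edges contribute at most $\alpha\kappa^{-d/20}M_d[x]\le M_d[x]/32$ to the left side of (5).

Thus $M_d/2\preceq\widehat M_d\preceq2M_d$ still holds. This preprocessing takes work $O_t(N\log^{O(1)}N)$, with an absolute exponent.

### G.2 Solving at the Last Level

The spectrum of $A_d$ lies between known inverse polynomial and polynomial bounds. Let $\lambda'$ be the lower bound.

Store all items ever created at level $d$, with their weights, in a binary counter on batches. When a bucket is formed, add $\lambda'I$ on the current $V_d$ to its Laplacian, and apply Lemma 3.8(1). Let $S$ be the sum of the bucket sparsifiers and $\mathrm{Sc}(T_d,V_d)$.

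The matrix $S$ is bDD and has $\tilde O(|V_d|N^{\delta'})$ blocks. The buckets contain every current item. By Lemma A.2 and the monotonicity of the multipliers, all items together are bounded by $\tilde O(1)A_d$. Hence
$$A_d\preceq S\preceq\tilde O(N^{\delta'})A_d.$$
Applying Lemma 3.8(2) to $S$ gives $Z$ with $N^{-3\delta'}A_d^{-1}\preceq Z\preceq A_d^{-1}$.

We next obtain products with relative error. For $x\ne0$, start with $R^2=S[x]$ and repeat
$$y\leftarrow\mathrm{Multiply}(d,x,R),\qquad R^2\leftarrow\mathrm{Re}\,x^*y+\eta R^2.$$
The new value of $R^2$ lies between $A_d[x]$ and $A_d[x]+2\eta R^2$. So every call has $A_d[x]\le R^2$, and the proof of Lemma 3.6 applies unchanged. After $O(\log N)$ calls, $\|y-A_dx\|_{A_d^{-1}}\le2\eta\|x\|_{A_d}$.

Solve$(d,b)$ now iterates $x_{k+1}=x_k+Z(b-y_k)$ from $x_0=0$, where $y_k$ is such a product for $x_k$. Let $\bar x=A_d^{-1}b$. In the $A_d$-norm, $\|(I-ZA_d)^iZA_d\|\le1/(i+1)$. Therefore
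$$\|x_k-\bar x\|\le\exp(-kN^{-3\delta'})\|\bar x\|+2\eta(1+\ln k)\max_{i<k}\|x_i\|.$$
By induction, $\|x_k\|\le3\|\bar x\|$ for all $k\le N$. After $O(N^{3\delta'}\log\kappa)$ steps the error is at most $\epsilon_0\|\bar x\|$.

### G.3 Work and Depth

Levels $0,\dots,d-1$ cost $\kappa^{O(1)}N$, as in Appendix E. Apart from its maintenance, level $d$ has three costs.

- Sparsifying its items costs $N^{1+O(\delta')}\kappa^{-d/6}$, since all have rank at least $d/4$.
- Its at most $q^d$ calls cost $N^{1+O(\delta')}\kappa^{-d/15}$ in total, apart from alarms.
- Its epochs have $N^{O(\delta')}$ times as many queries as in (11). As its screens have $i\ge d/4$, its alarms cost $N^{1+O(\delta')}\kappa^{-d/60}$.

Since $\kappa^d\ge N^{\delta/3}$, all three are $O(N)$ for small enough $\delta'$.

Every operation outside Lemma 3.8 and the iterations themselves has polylogarithmic depth, with polylogarithmic overhead in work:

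- Centroids and transports along trees are computed by Euler tours and pointer jumping.
- Updates to a factorization, and substitutions, are processed one level of the centroid decomposition at a time.
- A screen operation consists of sorting, prefix sums, batch updates to balanced search trees, and $O(\log N)$ rounds of clustering by Fact 2.2.
- A maximal matching in an alarm is found by coloring its line graph, whose degree is at most $2\kappa^{21}$, and adding edges one color at a time.

The depth of one run is thus $q^dN^{O(\delta')}=N^{\delta/5+O(\delta')}$. This is $O(n^\delta)$, because $N\le n^2\log^{O(1)}n$. The outer iteration uses $O(\log(1/\epsilon))$ runs, which proves Theorem 1.3. ∎
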